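# THE GLIVENKO–CANTELLI PROBLEM WITH POLYNOMIAL BOUNDS

Claude

*Autonomous unpublished manuscript*

Label the $r$-element subsets of an i.i.d. sample of size $n$ from an atomless law, using finitely many labels, in a way that may depend on the whole sample. We show that on a random subsample of size $k$ the result is close in total variation to the labelling by a random function of $r$ variables that is chosen before the sample. The required $n$ is polynomial in $k$, of a degree that depends on $r$ only. We deduce a finite-sample form of Talagrand's description of Glivenko–Cantelli classes, for $U$-statistics of every order. For countable classes of $[0,1]$-valued kernels and atomless laws, the discrepancy is governed by fixed pairs of kernels between which most samples are shattered, up to a polynomial change of the sample size. As an application, a property of graphs or $r$-uniform hypergraphs that can be tested from a sample of vertices can have its distance estimated from a polynomially larger sample.

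*AMS 2020 subject classifications.* Primary 60F15, 60G09; secondary 60C05, 68W20.

*Key words and phrases.* Uniform law of large numbers, $U$-process, exchangeable array, shattering, property testing.

## 1. Notation and main results

Throughout, $(\Omega,\Sigma,P)$ is a probability space and $r\ge1$ is a fixed integer. We write $[n]=\{1,\dots,n\}$, and $K(r)$ for a number that depends on $r$ only and may change from line to line. An *edge* is a set of $r$ indices, and a *kernel* is a symmetric measurable function on $\Omega^r$. For $s\in\Omega^n$ and an edge $e\subset[n]$ we put $s_e=(s_i)_{i\in e}$. For a bounded kernel $f$, let

$$U_n(s)(f)=\binom nr^{-1}\sum_{e\subset[n]}f(s_e),\qquad E(f)=\int f\,dP^r .$$

The letter $Z$ always stands for a nonempty *countable* class of kernels *with values in* $[0,1]$. We set

$$G_n(s)=\sup_{f\in Z}U_n(s)(f),\qquad D_n(s)=\sup_{f\in Z}|U_n(s)(f)-E(f)| .$$

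For $r=1$, Talagrand ([22], Theorems 2 and 16) proved that $D_n$ can fail to tend to zero in only one way. There must be functions $u,v$ with $E(u)<E(v)$ such that, for almost every pair of finite samples, some $f\in Z$ lies below $u$ on the first and above $v$ on the second. He also computed the limit of $G_n$ in similar terms ([22], Theorem 19). The strength of these results is that $u$ and $v$ are fixed before the sample is drawn. By contrast, the criteria of Vapnik and Červonenkis [24], and of Arcones and Giné [4] for $U$-statistics, involve the entropy of $Z$ in a metric that depends on the sample.

The arguments of [22] use weak compactness. They give no bound at a prescribed sample size, and none for classes or laws that change with $n$. Sharp finite-sample bounds are known for $r=1$ in the worst case over $P$ [3], and there are upper bounds for all $r$ under entropy assumptions [4], [9]. For $r\ge2$, the usual way to pass from a large finite structure to a fixed kernel is a regularity lemma, which costs at least an exponential. We shall see that a polynomial is enough.

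**DEFINITION 1.** Let $u,v$ be kernels with values in $[0,1]$. We call $s\in\Omega^k$ *shattered between $u$ and $v$* if for each $I\subset[k]$ there is $f\in Z$ such that

$$f(s_e)\le u(s_e)\ \text{ for all edges } e\subset I,\qquad f(s_e)\ge v(s_e)\ \text{ for all edges } e\subset[k]\setminus I. \tag{1}$$

The pair $(u,v)$ is a *$k$-witness* if the set of such $s$ has $P^k$-measure at least $1-1/k$. We let $w_k(Z)$ be the supremum of $E(v)-E(u)$ over all $k$-witnesses.

**THEOREM 2.** *Let $P$ be atomless, $k\ge2r$ and $n\ge K(r)k^{(r+6)2^r}$. Then*

$$E(D_n)-\frac5k\ \le\ w_k(Z)\ \le\ 2E(D_{\lfloor k/2\rfloor})+\frac1k .$$

Neither $Z$ nor $P$ enters the relation between $n$ and $k$, so the following is immediate.

**COROLLARY 3.** *Consider any family of pairs $(Z,P)$ with $P$ atomless and $r$ fixed, and take suprema over this family. Then $\sup E(D_n)\to0$ if and only if $\sup w_k(Z)\to0$. One of these sequences tends to zero at a polynomial rate if and only if the other does.*

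If $P$ has atoms, one may replace it by its product with Lebesgue measure on $[0,1]$. This leaves $D_n$ unchanged, and the witnesses then live on the larger space.

Let us compare Theorem 2 with the familiar form of Talagrand's criterion. If $E(v)-E(u)\ge\varepsilon$, then

$$\int_0^1P^r(\{u\le\alpha,\ v\ge\alpha+\varepsilon/2\})\,d\alpha\ge\varepsilon/2 .$$

Thus a witness provides a set $A\subset\Omega^r$ of measure at least $\varepsilon/2$ on which $Z$ oscillates between two constant levels. Example 12 shows that for $r=2$ such a set does not force a large discrepancy. This is why Definition 1 uses kernels.

There is a corresponding estimate for $G_n$, without the factor 2. Let $d_k(Z)$ be the supremum of $E(v)$ over the $[0,1]$-valued kernels $v$ such that

$$P^k(\{s;\ \exists f\in Z,\ \forall e\subset[k],\ f(s_e)\ge v(s_e)\})\ge1-1/k .$$

**THEOREM 4.** *Under the assumptions of Theorem 2,*

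$$E(G_n)-\frac3k\ \le\ d_k(Z)\ \le\ E(G_k)+\frac1k .$$

Both theorems come from a structure result in which no class appears. It is the main result of the paper.

Let $L$ be a finite set with $|L|\ge2$. A *labelling* of $[n]$ assigns an element of $L$ to each edge in $[n]$. A *labelled sample* of size $n$ is a random pair $(X,Y)$, where $X$ has law $P^n$ and $Y$ is a labelling of $[n]$. Nothing is assumed about the dependence of $Y$ on $X$. For an injection $\iota:[k]\to[n]$, put

$$(X,Y)^\iota=\big((X_{\iota(i)})_{i\le k},\,(Y_{\iota(e)})_{e\subset[k]}\big).$$

When $\iota$ is uniform and independent of $(X,Y)$, we call this a *random subsample* of size $k$.

An $L$-valued kernel $g$ gives each $s$ the labelling $g[s]=(g(s_e))_e$. Random kernels are understood to be jointly measurable. We call $P$ *$n$-diffuse* if $\Omega$ has a finite measurable partition into sets of measure at most $1/n$. This holds if $P$ is atomless, or uniform on at least $n$ points. Finally, for $0<\delta\le1$, let

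$$n_0(k,\delta)=2k\big(5(2k)^r\delta^{-2}\log|L|\big)^{2^r}.$$

We shall often use that

$$n\ge n_0(k,\delta)\quad\text{implies}\quad k^2/n\le\delta^2. \tag{2}$$

**THEOREM 5.** *Let $k\ge r$ and $n\ge n_0(k,\delta)$, and let $P$ be $n$-diffuse. For each labelled sample of size $n$ there is a random $L$-valued kernel $g$ with the following property. If $s$ has law $P^k$ and is independent of $g$, then the law of $(s,g[s])$ is within total variation distance $\delta$ of the law of a random subsample of size $k$.*

The distance concerns the joint law of the points and the labels. If the points are forgotten, the statement reduces to the comparison of sampling with and without replacement, as in [10]. The exponent of $k$ in $n_0$ is $r2^r+1$. We do not know the best exponent, but Example 11 shows that it is at least $r+1$.

We use Theorem 5 in the following form. Let $\phi(s,y)$ be a bounded measurable function of $s\in\Omega^k$ and of a labelling $y$ of $[k]$. Define

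$$\operatorname{val}(\phi)=\sup_g\int\phi(s,g[s])\,dP^k(s),$$

where $g$ ranges over the $L$-valued kernels. For $s\in\Omega^n$, let $\operatorname{val}_n(\phi)(s)$ be the maximum, over the labellings $y$ of $[n]$, of the average of $\phi((s,y)^\iota)$ over all injections $\iota:[k]\to[n]$.

**THEOREM 6.** *Under the assumptions of Theorem 5, if $\phi$ takes its values in an interval of length $\Lambda$, then*

$$\operatorname{val}(\phi)\le E(\operatorname{val}_n(\phi))\le\operatorname{val}(\phi)+\Lambda\delta,\qquad E|\operatorname{val}_n(\phi)-\operatorname{val}(\phi)|\le2\Lambda\delta .$$

For $r=1$ this is a sampling theorem for dense constraint satisfaction problems, of the kind proved in [14] and [2]. The new feature is that the variables may sit on pairs, triples and so on.

Section 4 contains an application to property testing. The distance between two labellings of $[N]$ is the proportion of edges on which they differ. Let $\mathscr Q$ be a nonempty set of labellings of $[N]$. An *$\varepsilon$-test of size $k$* for $\mathscr Q$ is a randomized rule that sees $k$ distinct uniformly random vertices and the labels of the edges they span. It must accept members of $\mathscr Q$ with probability at least $2/3$, and labellings at distance more than $\varepsilon$ from $\mathscr Q$ with probability at most $1/3$.

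**THEOREM 7.** *Let $0<\varepsilon\le1/2$, and assume that $\mathscr Q$ has an $\varepsilon$-test of size $k\ge r$. Let $\pi$ be a map from $L$ to a set $L'$, and let $\mathscr P=\{\pi\circ y;\ y\in\mathscr Q\}$. Then the distance from any $L'$-labelling of $[N]$ to $\mathscr P$ can be estimated within $2\varepsilon$, with probability at least $2/3$, from the labels inside a random set of at most*

$$K(r)\big(k\log(1/\varepsilon)\big)^{r2^r+1}\big(\varepsilon^{-2}\log|L|\big)^{2^r}$$

*vertices.*

Take $r=2$, $|L|=2$ and $\pi$ the identity. A tester for a graph property that makes $q$ queries yields a test of size $O(q)$ [15]. Theorem 7 therefore turns testers into distance estimators with a polynomial loss in the number of queries. (Running time is not considered.) The first such transformation is due to Fischer and Newman [11] and has a tower-type loss. Whether a polynomial loss is possible is the problem studied by Gishboliner, Kushnir and Shapira [12]. Their bounds, the best known to us, are doubly exponential in general and exponential for hereditary properties. For hypergraphs, the qualitative statement is in [18].

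With a general $\pi$, Theorem 7 gives a polynomial bound in the theorem of Lovász and Vesztergombi [20] that nondeterministically testable graph properties are testable. Compare the tower-type bound of [13]. Since $\mathscr Q$ need not be invariant under permutations, directed certificates are covered by using $L^2$ as the set of labels.

We close this section with the origins of the method. Describing a vertex by its labels toward a set of reference vertices goes back to Aldous [1] and Hoover [16], and was used for testing by Austin and Tao [5]. Reference sets of rapidly varying sizes appear in Ishigami's regularization of hypergraphs [17], and entropy increments in Tao's treatment of the regularity lemma [23]. Conditioning on a random number of coordinates to destroy correlations is the device of [21] and [7]. For $r=1$, results close in spirit to Theorem 5 are the comparison of adaptive and oblivious adversaries by Blanc and Valiant [6] and the container theorems of Campos and Samotij [8].

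Our contribution is an arrangement of the reference sets for which all bounds stay polynomial at every order. Points are never sorted by type, so we pay for the logarithm of the number of types rather than for that number. The key step is Lemma 8. Sections 3 and 4 use only the statement of Theorem 5 and can be read first.

## 2. Structure results for labelled samples

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. Entropy is only taken of variables with finite range, so no regularity of $\Omega$ is needed. We use the chain rule for relative entropy, and Pinsker's inequality: two laws at relative entropy at most $2\eta$ are at total variation distance at most $\sqrt\eta$.

Fix a labelled sample $(X,Y)$ as in Theorem 5. After permuting the indices at random, we may assume that $(X,Y)^\tau$ has the same law for all permutations $\tau$ of $[n]$. A random subsample then has the law $\mu$ of the restriction of $(X,Y)$ to $[k]$. Put

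$$M=\lceil4(2k)^r\delta^{-2}\log|L|\rceil,\qquad \eta=\frac{(2k)^r\log|L|}{M}\le\frac{\delta^2}4,$$

and let $N_j=M^{2^{r-1-j}}$ for $-1\le j\le r-1$. Then $n\ge2kN_{-1}$, each $N_j$ is at most half of the preceding one, and

$$N_{j-1}=MN_jN_{j+1}\cdots N_{r-1}\qquad(0\le j\le r).$$

For each level $0\le j<r$ we reserve $N_j$ blocks of $k$ indices in $[n]$. All blocks are disjoint from each other and from $[k]$. There is room, since $k+2kN_0\le n$.

Let $a=(a_0,\dots,a_{r-1})$ be a vector of integers with $0\le a_j\le N_j$. Denote by $A_j$ the union of the first $a_j$ blocks of level $j$, and set

$$B_j=A_j\cup\dots\cup A_{r-1}.$$

These are the reference sets. They decrease with $j$, and $|B_j|\le2kN_j$. For $S\subset[k]$ with $|S|=j\le r$, define

$$W_S=\big(Y_{S\cup\{b_j,\dots,b_{r-1}\}}\big),$$

the family being indexed by the tuples of distinct indices $b_j\in B_j,\dots,b_{r-1}\in B_{r-1}$. In particular $W_S=Y_S$ when $|S|=r$. The variable $W_S$ takes its values in a finite set $L_j$ that does not depend on $S$, and

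$$\log|L_j|\le(2k)^{r-j}N_j\cdots N_{r-1}\log|L|=(2k)^{-j}\eta N_{j-1}. \tag{3}$$

For $|S|=j\ge1$ we introduce

$$V_S=\big(X_{B_0},\,X_S,\,(W_T)_{T\subsetneq S}\big),\qquad V_S^+=\big(X_{B_0},\,X_{[k]},\,(W_T)_{T\subset[k],\ |T|\le j,\ T\ne S}\big).$$

Note that $V_S$ is a function of $V_S^+$. When its components are listed according to the increasing enumeration of $S$, the pair $(W_S,V_S)$ has a law that depends only on $j$ and $a$. We write

$$h_j(a)=H(W_S\mid V_S).$$

**LEMMA 8.** *Let $|S|=j\ge1$ and $a_{j-1}<N_{j-1}$. Let $a'$ be obtained from $a$ by adding $1$ to $a_{j-1}$. Then, for the variables defined by $a$,*

$$H(W_S\mid V_S^+)\ge h_j(a').$$

PROOF. Objects defined by $a'$ carry a prime. For $l\ge j$ we have $B'_l=B_l$, so $W'_S=W_S$. For $l<j$ we have $B'_l=B_l\cup C$, where $C$ is the new block.

Let $\tau$ be a permutation that exchanges $[k]\setminus S$ with a subset of $C$ and fixes all other indices. Replacing $(X,Y)$ by $(X,Y)^\tau$ does not change $W_S$, and it changes $V_S^+$ into a variable $V^*$. By exchangeability, $H(W_S\mid V_S^+)=H(W_S\mid V^*)$. So it suffices to show that $V^*$ is a function of $V'_S$.

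The points occurring in $V^*$ have indices in $\tau(B_0\cup[k])\subset B'_0\cup S$, so they occur in $V'_S$.

A label occurring in $V^*$ belongs to an edge

$$\tau(T\cup\{b_t,\dots,b_{r-1}\})=R\cup\tau(T\setminus S)\cup\{b_t,\dots,b_{r-1}\},$$

where $t=|T|\le j$, $T\ne S$, $R=T\cap S$ and $b_l\in B_l$. Here $R$ is a proper subset of $S$. Let $i=|R|$. The $t-i$ elements of $\tau(T\setminus S)$ lie in $C$, and hence in each of $B'_i,\dots,B'_{t-1}$, because $t-1<j$. They can therefore serve as $b_i,\dots,b_{t-1}$. The label is thus a component of $W'_R$, which is part of $V'_S$. □

**LEMMA 9.** *There is a choice of $a$ for which*

$$\sum_{S\subset[k],\ 1\le|S|\le r}\big(H(W_S\mid V_S)-H(W_S\mid V_S^+)\big)\le\eta .$$

PROOF. Choose the $a_j$ independently, with $a_j$ uniform on $\{0,\dots,N_j-1\}$. By Lemma 8, a term with $|S|=j$ is at most $h_j(a)-h_j(a')$. Average over $a_{j-1}$, keeping the other coordinates fixed. The sum telescopes, so by (3) the average is at most

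$$\log|L_j|/N_{j-1}\le(2k)^{-j}\eta .$$

The whole sum therefore has mean at most $\eta\sum_{j\ge1}\binom kj(2k)^{-j}\le\eta$. □

We fix such an $a$ and put $\Theta=(X_{B_0},W_\varnothing)$. Since the labels may depend on every point, $\Theta$ need not be independent of $X_{[k]}$. The next lemma shows that it nearly is.

**LEMMA 10.** $I(X_{[k]};\Theta)\le\eta$.

PROOF. We have $n-|B_0|\ge kN_{-1}$, so there are $N_{-1}$ disjoint sets of $k$ indices outside $B_0$. Let $\xi_1,\xi_2,\dots$ be the corresponding $k$-tuples of points. By exchangeability, each $I(\xi_i;\Theta)$ equals $I(X_{[k]};\Theta)$. As $\xi_i$ is independent of $(X_{B_0},\xi_1,\dots,\xi_{i-1})$,

$$I(\xi_i;\Theta)\le I(\xi_i;\Theta,\xi_1,\dots,\xi_{i-1})=I(\xi_i;W_\varnothing\mid X_{B_0},\xi_1,\dots,\xi_{i-1}).$$

The right-hand sides add up to at most $H(W_\varnothing)$, which is at most $\eta N_{-1}$ by (3). □

PROOF OF THEOREM 5. *Step 1.* For $1\le j\le r$, let $\kappa_j$ be an everywhere defined measurable version of the conditional law of $W_S$ given $V_S$, for $|S|=j$. List the nonempty subsets of $[k]$ with at most $r$ elements in order of nondecreasing size.

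We generate a new family of variables as follows. Draw $\tilde\Theta$ with the law of $\Theta$ and, independently, $\tilde X$ with law $P^k$. Then go through the list. For each $S$, form $\tilde V_S$ from the variables already drawn, and draw $\tilde W_S$ from $\kappa_{|S|}(\cdot\mid\tilde V_S)$ using fresh randomness.

Let $F_S$ consist of $\Theta$, $X_{[k]}$ and the $W_T$ that precede $W_S$ in the list. By the chain rule, the relative entropy of the law of $(\Theta,X_{[k]},(W_S))$ with respect to the law of the new family is

$$I(X_{[k]};\Theta)+\sum_S\big(H(W_S\mid V_S)-H(W_S\mid F_S)\big).$$

Since $F_S$ is a function of $V_S^+$, Lemmas 9 and 10 bound this by $2\eta$. Hence the law $\tilde\mu$ of $(\tilde X,(\tilde W_e)_{|e|=r})$ is within distance $\sqrt\eta\le\delta/2$ of $\mu$.

Let $\bar\mu$ be obtained from $\tilde\mu$ by an independent uniform permutation of $[k]$. Since $\mu$ is invariant under permutations, $\bar\mu$ is also within $\delta/2$ of $\mu$. Since $P^k$ is invariant too, $\bar\mu$ has the following description. Draw the points from $P^k$, independently draw a uniform linear order on $[k]$, and run the above recursion, enumerating each $S$ in that order.

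*Step 2.* Partition $\Omega$ into finitely many measurable cells of measure at most $1/n$. Draw independently $\tilde\Theta$, a uniform linear order on the cells, and a variable $\zeta_{\mathscr S}$ uniform on $[0,1]$ for each nonempty set $\mathscr S$ of at most $r$ cells.

By induction on $j\le r$ we define $\omega(x)\in L_j$ for each set $x$ of $j$ points lying in distinct cells. List these points in the order of their cells. Together with $\tilde\Theta$ and the values of $\omega$ on the nonempty proper subsets of $x$, they form an argument of $\kappa_j$. Let $\omega(x)$ be the $\zeta_{\mathscr S}$-quantile of the resulting law, for a fixed ordering of $L_j$, where $\mathscr S$ is the set of cells that meet $x$.

Set $g(x_1,\dots,x_r)=\omega(\{x_1,\dots,x_r\})$ if the points lie in distinct cells, and give $g$ a fixed value otherwise. This defines a random $L$-valued kernel.

If $s_1,\dots,s_k$ lie in distinct cells, the cells induce a uniform order on $[k]$, and different subsets of $[k]$ use independent variables $\zeta$. So the conditional law of $g[s]$ given $s$ is the one described at the end of Step 1. Two of the points share a cell with probability at most $k^2/2n$, which is at most $\delta/2$ by (2). The law of $(s,g[s])$ is therefore within $\delta/2$ of $\bar\mu$, and within $\delta$ of $\mu$. □

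**EXAMPLE 11.** Let $L=\{0,1\}$, $k>r$ and $k\le n\le\binom k{r+1}/(16(r+1))$. For some $n$-diffuse $P$, the conclusion of Theorem 5 fails with $\delta=1/20$.

PROOF. Let $P$ be uniform on $[N]$, where $N\to\infty$, and let $p=\binom k{r+1}^{-1}$. Independently mark each $(r+1)$-subset of $[N]$ with probability $p$, and give it a fair random bit. A labelling *violates* a marked set if the sum of the labels of its edges differs from that bit modulo 2.

There are at most $2^{N^r}$ kernels. By Hoeffding's inequality, with probability tending to 1 each of them violates a proportion $p/2+o(1)$ of all $(r+1)$-sets. By Chebyshev's inequality, we may fix the marks so that in addition a given $(r+1)$-subset of a sample is marked with probability $p+o(1)$, and two given ones are both marked with probability $p^2+o(1)$.

For any kernel, the number of violations in a sample of size $k$ then has mean $1/2+o(1)$ and second moment at most $2+o(1)$. It is therefore positive with probability at least $1/8-o(1)$.

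On a sample of size $n$, on the other hand, we can choose labels that satisfy every marked set which shares no edge with another marked set. A random subsample then contains a violation with probability at most

$$\binom k{r+1}(r+1)np^2+o(1)\le\frac1{16}+o(1).$$

For large $N$, the two probabilities differ by more than $1/20$. □

## 3. Laws of large numbers

We use the following case of the Efron–Stein inequality. If a function of $n$ independent variables changes by at most $c$ when one variable is changed, its variance is at most $nc^2/2$.

PROOF OF THEOREM 6. We may assume $0\le\phi\le1$. Taking $y=g[s]$ shows that $E(\operatorname{val}_n(\phi))\ge\operatorname{val}(\phi)$.

Now let $Y$ be the first labelling, in a fixed enumeration, that attains $\operatorname{val}_n(\phi)(X)$. Then $E(\operatorname{val}_n(\phi))$ is the mean of $\phi$ on a random subsample of $(X,Y)$. By Theorem 5 and Fubini's theorem, it is at most $\operatorname{val}(\phi)+\delta$.

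Changing one point changes $\operatorname{val}_n(\phi)$ by at most $k/n$. Its variance is thus at most $k^2/2n\le\delta^2$, and the last assertion follows. □

In the next two proofs we take

$$L=\{0,1/k,\dots,1\},\qquad\Lambda=2^{r+1}+6k,\qquad\delta=1/(k\Lambda).$$

If $K(r)$ is large enough, the assumption on $n$ in Theorem 2 ensures that $n\ge n_0(2k,\delta)$ and $r/\sqrt n\le1/k$.

PROOF OF THEOREM 4. If $v$ is as in the definition of $d_k(Z)$, then $U_k(s)(v)\le G_k(s)$ outside a set of measure at most $1/k$. This gives the second inequality.

For the first, call a labelling $y$ of $[k]$ *bad* for $s$ if no $f\in Z$ satisfies $f(s_e)\ge y_e$ for all $e$. Let

$$\phi(s,y)=y_{[r]}-3k\,1_{\{y\text{ is bad for }s\}}.$$

Given $s\in\Omega^n$ and $f\in Z$, round the values $f(s_e)$ down to $L$. No restriction of this labelling is bad, so $\operatorname{val}_n(\phi)\ge G_n-1/k$. Theorem 6 gives $\operatorname{val}(\phi)\ge E(G_n)-2/k$. Hence some $L$-valued kernel $v$ satisfies

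$$E(v)-3kp\ge E(G_n)-3/k,$$

where $p$ is the probability that $v[s]$ is bad for $s$. In particular $3kp\le1+3/k\le3$. Thus $p\le1/k$, and $d_k(Z)\ge E(v)\ge E(G_n)-3/k$. □

PROOF OF THEOREM 2. *Step 1.* We prove the second inequality. Let $(u,v)$ be a $k$-witness and $m=\lfloor k/2\rfloor$. Let $s'$ consist of the first $m$ coordinates of $s\in\Omega^k$, and $s''$ of the next $m$. If $s$ is shattered, (1) with $I=[m]$ gives

$$U_m(s'')(v)-U_m(s')(u)\le U_m(s'')(f)-U_m(s')(f)\le D_m(s'')+D_m(s').$$

The left-hand side is always at most 1. Integrating, we get $E(v)-E(u)\le2E(D_m)+1/k$.

*Step 2.* We now symmetrize. Give $\Omega'=\Omega\times\{-1,1\}$ the product of $P$ and the uniform law, which is atomless. For $\sigma\in\{-1,1\}^r$, let $\chi(\sigma)$ be $2^r$ if all signs are positive, $-2^r$ if all are negative, and 0 otherwise. Then $\chi f$ is a kernel on $\Omega'$ of mean zero, and $E|\chi|=2$. Put

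$$\Gamma=E\Big(\sup_{f\in Z}U_n(\chi f)\Big)\ge0 .$$

To produce a sample $(s_i,\sigma_i)_{i\le n}$ from $\Omega'$, take two independent samples $x,x'$ from $\Omega$ and independent signs. Let $s_i=x_i$ if $\sigma_i=1$, and $s_i=x'_i$ otherwise. The conditional mean of $U_n(\chi f)$ given $x$ is $U_n(x)(f)-E(f)$, and its conditional mean given $x'$ is $E(f)-U_n(x')(f)$. By Jensen's inequality, both variables

$$D_n^\pm=\sup_{f\in Z}\pm\big(U_n(f)-E(f)\big)$$

have mean at most $\Gamma$. Each has variance at most $r^2/2n$, and $D_n=\max(D_n^+,D_n^-)$. Therefore

$$E(D_n)\le\Gamma+r/\sqrt n\le\Gamma+1/k. \tag{4}$$

*Step 3.* Let $(s,\sigma)\in\Omega'^{\,2k}$. Call an edge positive or negative if all its signs are. Call a labelling $y$ of $[2k]$ *bad* if no $f\in Z$ satisfies $f(s_e)\ge y_e$ on all positive edges and $f(s_e)\le y_e$ on all negative edges. Let

$$\phi((s,\sigma),y)=\chi(\sigma_{[r]})\,y_{[r]}-6k\,1_{\{y\text{ is bad}\}}.$$

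Given a sample of size $n$ and $f\in Z$, round $f(s_e)$ up to $L$ on the negative edges and down on all others. No restriction of this labelling is bad, so $E(\operatorname{val}_n(\phi))\ge\Gamma-2/k$. Theorem 6 gives $\operatorname{val}(\phi)\ge\Gamma-3/k$.

Choose a kernel $g$ on $\Omega'$ that comes within $1/k$ of $\operatorname{val}(\phi)$. Let $u$ and $v$ be the kernels on $\Omega$ obtained from $g$ by setting all signs equal to $-1$ and to $1$, respectively. If $p$ is the probability that the labelling by $g$ is bad, then

$$E(v)-E(u)-6kp\ge\Gamma-4/k .$$

It follows that $6kp\le1+4/k\le3$, so $p\le1/2k$. By (4), we also have $E(v)-E(u)\ge E(D_n)-5/k$.

*Step 4.* It remains to show that $(u,v)$ is a $k$-witness. For $s\in\Omega^{2k}$, let $\mathscr F(s)$ be the family of sets $I\subset[2k]$ for which some $f\in Z$ satisfies (1), with $[2k]$ in place of $[k]$. By the definition of $p$, the mean of $|\mathscr F(s)|$ is $(1-p)2^{2k}$.

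Pajor's lemma [19] states that for any family $\mathscr F$ of subsets of a finite set, there are at least $|\mathscr F|$ sets $J$ such that every subset of $J$ has the form $I\cap J$ with $I\in\mathscr F$. If $J$ has this property for $\mathscr F(s)$, then $(s_i)_{i\in J}$ is shattered between $u$ and $v$. Let $q_j$ be the probability that a sample of size $j$ is not shattered. We obtain

$$\sum_{j\le2k}\binom{2k}j2^{-2k}q_j\le p .$$

The sequence $(q_j)$ is nondecreasing, and the terms with $j\ge k$ carry at least half of the binomial weight. Hence $q_k\le2p\le1/k$. □

**EXAMPLE 12.** Let $r=2$, let $P$ be Lebesgue measure on $[0,1]$, and let $N\ge k^3$ be a power of 2. There are a finite class $Z$ and a set $A$ with $P^2(A)\ge1/2$ that have the following two properties.

(a) With probability at least $1-1/k$, a sample $s$ of size $k$ admits, for each $I\subset[k]$, a function $f\in Z$ with $f(s_e)=1/2$ whenever $e\subset I$, and $f(s_e)=1$ whenever $e\subset[k]\setminus I$ and $s_e\in A$.

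(b) For all $n\ge2$, $E(D_n)\le K(n^{-1/4}+N^{-1/4})$, where $K$ is universal.

PROOF. Cut $[0,1]$ into $N$ equal cells. Let $\gamma$ be the step kernel given by Sylvester's symmetric Hadamard matrix of order $N$, and let $A=\{\gamma=1\}$. Let $Z$ consist of the kernels

$$\tfrac12\big(1+1_C(x)1_C(y)\gamma(x,y)\big),$$

where $C$ is a union of cells. For (a), note that the $k$ points lie in distinct cells with probability at least $1-1/k$, and let $C$ be the union of the cells of the $s_i$ with $i\notin I$.

For (b), let $Q$ be the matrix $(\gamma(s_i,s_j))_{i,j\le n}$. Every $f\in Z$ satisfies

$$|2E(f)-1|\le N^{-1/2},\qquad |2U_n(s)(f)-1|\le\frac{\|Q\|+1}{n-1}.$$

Finally, $E\|Q\|^4\le E(\operatorname{tr}Q^4)\le n^4/N+6n^3$. □

## 4. Testing and estimation

The idea is that the distance to $\mathscr P$ is close to $1-\operatorname{val}(\phi)$ for a suitable $\phi$. Theorem 6 then allows us to compute it on a sample.

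PROOF OF THEOREM 7. Put

$$l=\lceil72\log(8/\varepsilon)\rceil,\qquad m=kl,\qquad\delta=\varepsilon/6,\qquad n=\lceil n_0(m,\delta)\rceil .$$

The number $n$ satisfies the stated bound. If $N<n$, we read the whole input and compute the distance exactly. Assume $N\ge n$, and let $P$ be uniform on $\Omega=[N]$. Then $P$ is $n$-diffuse, and $m^2/N\le\varepsilon^2/36$ by (2). Let $z$ be the input labelling and $d$ its distance to $\mathscr P$.

Split $[m]$ into $l$ blocks of size $k$. Given $s\in\Omega^m$ and a labelling $y$ of $[m]$, run the test independently on each block, and count a block with a repeated vertex as rejected. Let $T(s,y)$ be the probability that more than half of the blocks are accepted. Define

$$\phi(s,y)=T(s,y)\,1_{\{s_1,\dots,s_r\text{ are distinct and }\pi(y_{[r]})=z(\{s_1,\dots,s_r\})\}} .$$

A kernel $g$ restricts to a labelling of $[N]$, again denoted $g$, and every labelling arises in this way. If $g\in\mathscr Q$, each block is accepted with probability at least $7/12$. If $g$ is at distance more than $\varepsilon$ from $\mathscr Q$, each block is accepted with probability at most $1/3$. By Hoeffding's inequality, the mean of $T(s,g[s])$ is at least $1-\varepsilon/8$ in the first case and at most $\varepsilon/8$ in the second.

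Taking $g\in\mathscr Q$ with $\pi\circ g$ nearest to $z$, we get

$$\operatorname{val}(\phi)\ge1-d-r^2/N-\varepsilon/8\ge1-d-\varepsilon .$$

Now let $g$ be arbitrary. If it is within $\varepsilon$ of $\mathscr Q$, then $\pi\circ g$ is at distance at least $d-\varepsilon$ from $z$, so the mean of $\phi(s,g[s])$ is at most $1-d+\varepsilon$. Otherwise this mean is at most $\varepsilon/8$. Hence

$$|\operatorname{val}(\phi)-(1-d)|\le\varepsilon .$$

The estimator draws $s\in\Omega^n$ and returns $1-\operatorname{val}_n(\phi)(s)$. This number depends on $z$ only through the labels of the edges spanned by $s_1,\dots,s_n$. By Theorem 6 and Markov's inequality,

$$P^n\big(\{|\operatorname{val}_n(\phi)-\operatorname{val}(\phi)|>\varepsilon\}\big)\le2\delta/\varepsilon=1/3 .$$

So the estimate is within $2\varepsilon$ of $d$ with probability at least $2/3$. □
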